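\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\dz}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{A $\log K$ Term in the High-SNR Secure Sum Capacity of the Gaussian Wiretap MAC with Comparable Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$ transmitters that send confidential messages over a Gaussian multiple access channel overheard by an eavesdropper. The gains are known to all parties, and their magnitudes lie in a fixed interval $[1/B,B]$. Let $C$ be the sum capacity without secrecy and let $D=K^2-K+1$. Prior works identify $(1-1/D)C$ as the leading term of the secure sum capacity for almost all gains. We bound the next term, with constants that depend on neither $K$ nor the SNR. For independent gain ratios with bounded densities, a lattice scheme achieves $(1-1/D)C-\frac32\log K-O(\log\frac2\epsilon)$ at any finite SNR, with probability at least $1-\epsilon$ over the gains. When $\log\mathrm{SNR}\ge K^9$, we prove that no code exceeds $(1-1/D)C-\frac12\log K+O(1)$, whatever the gains in the interval. At each such SNR we also construct gains that meet this converse within an absolute constant.
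\end{abstract}

\section{Introduction}
In the $K$-user Gaussian wiretap multiple access channel (MAC), independent users deliver messages to one receiver while an external eavesdropper listens. Gaussian random codes~\cite{TY} give a secure sum rate that saturates as the power grows. Signal alignment removes this saturation. For almost all gains it yields $\frac{K-1}{K}$ secure Degrees of Freedom (DoF)~\cite{BMK}, and Xie and Ulukus~\cite{XU} added cooperative jamming to reach the optimal value $\frac{K(K-1)}{K(K-1)+1}$.

Babaheidarian and Salimi~\cite{BS} carried alignment to finite SNR through compute-and-forward~\cite{NG,OEN}. Their main theorem is a secure sum rate with $\frac{K-1}{K}$ DoF. With Papadimitratos, they later obtained a finite-SNR rate with the optimal DoF~\cite{BSP}. These results settle the coefficient of $\log\mathrm{SNR}$. They leave open how much more secrecy costs, and whether that cost must grow with the number of users.

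We show that, for typical gains of comparable magnitudes and at high SNR, the remaining cost is of order $\log K$. Our scheme loses $\frac32\log K$ plus a constant at any SNR, outside an outage set of gains. Our converse shows that every code loses at least $\frac12\log K$ minus a constant once $\log\mathrm{SNR}\ge K^9$. The coefficient $\frac12$ is attained by suitably chosen gains.

Section II fixes the model. Section III states the results and compares them with earlier work. Sections IV--VI prove the three theorems, and Section VII concludes. Three lemmas are stated and proved in the Appendix.

\section{Problem Statement}
There are $K\ge2$ users. Over $N$ channel uses, the receiver and the eavesdropper observe
\begin{equation}\label{model}
\bv y=\sum_{\ell=1}^K h_\ell\bv x_\ell+\bv z,\qquad
\bv y_E=\sum_{\ell=1}^K g_\ell\bv x_\ell+\bv z_E ,
\end{equation}
where $\bv z,\bv z_E$ are independent standard Gaussian vectors and $\|\bv x_\ell\|^2\le NP$. The real gains are fixed, known to all parties, and satisfy
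\begin{equation}\label{range}
1/B\le |h_\ell|,\,|g_\ell|\le B\qquad\forall\ell .
\end{equation}
User $\ell$ maps a uniform message $W_\ell$ of rate $R_\ell$ to $\bv x_\ell$ using private randomness. The pairs $(W_\ell,\bv x_\ell)$ are independent. We write $W=(W_1,\dots,W_K)$.

\begin{defi}[Achievable secure sum rate]
The sum rate $\sum_\ell R_\ell$ is achievable if there are codes for which the probability of decoding $W$ wrongly from $\bv y$ and the leakage $\frac1NI(W;\bv y_E)$ both vanish as $N\to\infty$. The supremum of these sum rates is the secure sum capacity $C_s$.
\end{defi}

This is the weak secrecy criterion of~\cite{BS}. Logarithms are natural. We set
\begin{gather*}
C=\tfrac12\log(1+\|\bv h\|^2P),\qquad r_\ell=h_\ell/g_\ell,\\
D_k=k^2-k+1,\qquad d_k=1-1/D_k,
\end{gather*}
and abbreviate $D=D_K$, $d=d_K$. The distance from $x$ to the nearest integer is $\dz{x}$. The letter $c$ denotes a positive constant that may change from line to line. \emph{It depends on $B$ only}, and never on $K$, $P$ or $N$.

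\section{Main Results}
We begin with a rate that is valid for every gain vector. Let $Q\ge3$ be odd, and let $V_{\ell j}$, $\ell\ne j$, be independent and uniform on the $Q$ consecutive integers centered at zero. Define
\begin{equation}\label{defp}
F=\sum_{\ell\ne j}\frac{r_\ell}{r_j}V_{\ell j},\qquad
p(t)=\Pr\big(\dz{F-F'}\le t\big),
\end{equation}
where $F'$ is an independent copy of $F$ for the same gains.

\begin{proposition}\label{prop}
For all gains satisfying (\ref{range}), all $P>0$ and all odd $Q\ge3$,
\begin{equation}\label{theta}
C_s\ge\log\frac1{p(1/\theta)}-3,\qquad \theta=\frac{\sqrt P}{2B^5KQ}.
\end{equation}
\end{proposition}

The first theorem evaluates this rate for typical gains.

\begin{theorem}\label{ach}
Let the gains be drawn subject to (\ref{range}), with $r_1,\dots,r_K$ independent and each having a density bounded by $B$. Fix $P>0$, $\epsilon\in(0,1)$ and $k\in\{2,\dots,K\}$. With probability at least $1-\epsilon$,
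\begin{equation}\label{eqach}
C_s\ge d_kC-\tfrac32\log k-c\log\tfrac2\epsilon .
\end{equation}
\end{theorem}

At high SNR one takes $k=K$. A loss of order $\log K$ is then unavoidable.

\begin{theorem}\label{conv}
For all gains satisfying (\ref{range}) and all $P>1$,
\begin{equation*}
C_s\le dC-d\bigg[\frac{\log K}{2}-cK^4\sqrt{\frac{\log K}{\log P}}\bigg]^++4\log B .
\end{equation*}
In particular, $C_s\le dC-\frac12\log K+c$ if $\log P\ge K^9$.
\end{theorem}

\begin{theorem}\label{tight}
There is an absolute constant $c_0$ with the following property. If $\log P\ge K^9$ and $h_1=\dots=h_K=1$, then there are $g_1,\dots,g_K\in[1,2]$, depending on $P$, for which
\begin{equation*}
C_s\ge dC-\tfrac12\log K-c_0 .
\end{equation*}
\end{theorem}

The three theorems immediately give the following.

\begin{corollary}
Let $\log P\ge K^9$. For gains drawn as in Theorem~\ref{ach}, with probability at least $1-\epsilon$,
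\begin{equation*}
\tfrac12\log K-c\ \le\ dC-C_s\ \le\ \tfrac32\log K+c\log\tfrac2\epsilon .
\end{equation*}
Moreover, the infimum of $dC-C_s$ over all gains in $[1,2]$ equals $\frac12\log K$ up to an absolute additive constant.
\end{corollary}

\subsection*{Comparison to the prior works}
The rate in~\cite[Theorem 1]{BS} has $1-1/K$ DoF, whereas (\ref{eqach}) with $k=K$ has the optimal coefficient $1-1/D$. The closest result is~\cite[Theorem 1]{BSP}. There the receiver decodes $D$ integer combinations, and the secure rate is a sum of $D-1$ computation rates minus $K$ leakage terms. The general guarantee of~\cite{OEN} for $D$ combinations loses $\frac D2\log D$, which is of order $K^2\log K$. With equal power splitting, the leakage terms lose a further amount of order $K\log K$. The whole loss in Theorem~\ref{ach} is of order $\log K$. We keep the alignment pattern of~\cite{XU,BSP}, but our receiver does not resolve the $D$ streams symbol by symbol, so it pays no penalty per stream.

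The bound is also useful when $K$ is large and $P$ is fixed. Taking $k$ of order $\sqrt{\log K}$ in (\ref{eqach}) gives $C-C_s=O(\log\log K)$ at any fixed outage probability, while $C$ grows as $\frac12\log K$.

The converse of~\cite{XU} gives $dC$ plus a term that does not grow with $P$. Theorem~\ref{conv} shows that at high SNR this term is negative for large $K$, and unbounded in $K$. Hence $dC$ does not approximate $C_s$ within any constant independent of $K$. For two transmitters with unequal received powers, further finite-SNR bounds are given in~\cite{FW}. Stating a capacity approximation outside an outage set follows~\cite{NM,OEN}.

The $\frac12\log K$ in the converse is the entropy gained when $K$ independent jamming signals are added. For discrete variables of large entropy, Tao~\cite{Tao} proved a gain of almost $\frac12\log2$ for two identically distributed summands, and Wang~\cite{Wang} treats non-identical ones. Those results give a bounded total gain. We need a gain in each of $N\to\infty$ coordinates, in the presence of noise. Our argument looks for a scale at which the jamming appears continuous, a viewpoint due to Hochman~\cite{Hoch}. It uses the estimation-theoretic proof of the entropy power inequality by Verd\'u and Guo~\cite{VG} and the projection method of Brown, Barron and Johnson (see~\cite{JB}).

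The results have three limitations. The outage set depends on $P$. The constants and the threshold $K^9$ are not optimized, and we claim no numerical gain for small $K$ at moderate SNR. For typical gains, we locate the coefficient of $\log K$ only within $[\frac12,\frac32]$.

\section{Proof of Theorem 1}\label{secach}
We first prove Proposition~\ref{prop}. We specify a single-letter input distribution, and Lemma~\ref{code} in the Appendix supplies the outer wiretap code.

Let $\sigma=KQ$. The jamming symbols $U_1,\dots,U_K$ are independent integers with $\Pr(U_\ell=u)\propto e^{-u^2/2\sigma^2}$. They have mean zero and variance at most $\sigma^2$~\cite{CKS}. User $\ell$ carries its message on $V_\ell=(V_{\ell j})_{j\ne\ell}$ and transmits
\begin{equation*}
X_\ell=\frac{\theta}{h_\ell}\Big(U_\ell+\sum_{j\ne\ell}\frac{r_\ell}{r_j}V_{\ell j}\Big).
\end{equation*}
Then $\E X_\ell^2\le B^2\theta^2(\sigma^2+KB^8Q^2/12)\le P/2$. The outputs are
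\begin{align*}
Y&=\theta\Big(\sum_\ell U_\ell+F\Big)+Z,\\
Y_E&=\theta\sum_j\frac1{r_j}\Big(U_j+\sum_{\ell\ne j}V_{\ell j}\Big)+Z_E .
\end{align*}

The receiver removes the jamming by reducing $Y/\theta$ modulo one. Suppose $\theta\ge1$, and split $\mathbb R/\mathbb Z$ into $\lceil\theta\rceil$ equal arcs. Let $G$ index the arc containing $F$. Two independent copies of $G$ agree with probability at most $p(1/\theta)$, so $H(G)\ge-\log p(1/\theta)$. The index of the arc containing $Y/\theta$ differs from $G$, cyclically, by an integer of magnitude at most $2|Z|+1$. This integer has second moment below $9$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$, so $H(G|Y)\le2.6$. With $V=(V_1,\dots,V_K)$, we obtain
\begin{equation}\label{bob}
I(V;Y)\ge I(G;Y)\ge-\log p(1/\theta)-2.6 .
\end{equation}
For $\theta<1$ we have $p(1/\theta)=1$, and the bound on $I(V;Y)$ is trivial.

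\subsection*{Proof of secrecy}
For an integer $v$, the relative entropy between the laws of $U_j+v$ and $U_j$ is
\begin{equation*}
\frac{\E[(U_j+v)^2-U_j^2]}{2\sigma^2}=\frac{v^2}{2\sigma^2}.
\end{equation*}
Therefore
\begin{align*}
\sum_\ell I(V_\ell;Y_E|V_{\ne\ell})
&\stackrel{(a)}{\le}\sum_{\ell\ne j}I(V_{\ell j};U_j+V_{\ell j})\\
&\stackrel{(b)}{\le}K(K-1)\frac{Q^2/12}{2\sigma^2}\le\frac1{24}.
\end{align*}
In (a) we give the eavesdropper the $K$ sums in parentheses in $Y_E$. In (b) we bound mutual information by the average relative entropy to the law of $U_j$. Together with (\ref{bob}) and Lemma~\ref{code}(i), this proves Proposition~\ref{prop}.

\subsection*{Evaluation of the rate}
Suppose $P\ge1$, and let $Q$ be the least odd integer with $Q\ge\max(3,P^{1/(2D)})$. Then $Q\le3P^{1/(2D)}$ and $1/\theta\ge Q^{1-D}$. By Lemma~\ref{small} in the Appendix, the rate in (\ref{theta}) is at least
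\begin{equation}\label{group}
\tfrac d2\log P-\log K-\xi ,
\end{equation}
where $\xi\ge0$ depends on the ratios $r_\ell$ and satisfies $\Pr(\xi>c\log\frac2\epsilon)\le\epsilon$ for all $\epsilon\in(0,1)$.

Now fix $k$ and let $m=\lfloor K/k\rfloor$, so that $K\le2mk$. If $mP<1$, then $C\le\frac12\log k+c$ and (\ref{eqach}) is trivial. Otherwise, time-share equally among $m$ disjoint groups of $k$ users, each with power $mP$. Applying (\ref{group}) to each group gives
\begin{equation*}
C_s\ge\tfrac{d_k}2\log(mP)-\log k-\bar\xi,
\end{equation*}
where $\bar\xi$ is the average of the $m$ variables $\xi$. The tail bound gives $\E e^{\xi/(2c)}\le3$ for each of them, and by convexity the same holds for $\bar\xi$. Markov's inequality and $C\le\frac12\log(mP)+\frac12\log k+c$ now give (\ref{eqach}).\hfill$\blacksquare$

\section{Proof of Theorem 2}\label{secconv}
We observe the signals through Gaussian noise with an arbitrary precision matrix $S\succ0$. For a bounded random vector $\bv a\in\mathbb R^N$ and finite-valued side information $\omega$, define
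\begin{align*}
\MI(S;\bv a|\omega)&=I(\bv a;S^{1/2}\bv a+\bv z\,|\,\omega),\\
M(S;\bv a|\omega)&=\E\,\mathrm{Cov}\big(S^{1/2}\bv a\,\big|\,S^{1/2}\bv a+\bv z,\omega\big).
\end{align*}
We use four standard facts.

(F1) For $S\preceq S'$, we have $0\le\MI(S')-\MI(S)\le\frac12\log\frac{\det S'}{\det S}$. Indeed, extra independent noise lowers mutual information and raises differential entropy. In particular, multiplying $\bv a$ by $\rho\ne0$ changes $\MI$ by at most $N\big|\log|\rho|\big|$.

(F2) If $\bv a=\sum_\ell\bv a_\ell$ and the summands are independent given $\omega$, the chain rule gives
\begin{equation*}
\MI(S;\bv a_\ell|\omega)\le\MI(S;\bv a|\omega)\le\sum_j\MI(S;\bv a_j|\omega).
\end{equation*}
The gap in the first inequality is $I((\bv a_j)_{j\ne\ell};S^{1/2}\bv a+\bv z|\omega)$, which is nondecreasing in $S$.

(F3) We have $0\preceq M\preceq\Id$. For symmetric $H$, the derivative of $\MI$ at $S$ in the direction $S^{1/2}HS^{1/2}$ is $\frac12\tr(HM)$~\cite{PV}.

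(F4) The matrix $\tau(\Id-M(\tau S;\bv a|\omega))$ is the Fisher information matrix of $S^{1/2}\bv a+\tau^{-1/2}\bv z$ given $\omega$. It is therefore nondecreasing in $\tau>0$.

Take a sequence of codes achieving the sum rate $R$. Put $\bv t_\ell=h_\ell\bv x_\ell$, $\bv s=\sum_\ell\bv t_\ell$, $\bv s_E=\sum_\ell g_\ell\bv x_\ell$, and
\begin{gather*}
f(S)=\MI(S;\bv s|W),\qquad \bar f(S)=\frac1K\sum_\ell\MI(S;\bv t_\ell|W_\ell),\\
\kappa(S)=f(S)-\bar f(S),\qquad \delta=NC-\MI(\Id;\bv s).
\end{gather*}
By (F2), $\kappa$ is nonnegative and nondecreasing. The power constraint and the independence of the inputs give $\delta\ge0$.

\subsection*{Consequences of reliability and secrecy}
This first step is the argument of~\cite{XU}, except that we retain $\kappa$ and $\delta$ and allow any $S\preceq\Id$. We have
\begin{align*}
\MI(S;\bv t_\ell)&\stackrel{(a)}{\le}\MI(S;\bv s_E)+2N\log B\\
&\stackrel{(b)}{\le}\MI(S;\bv s_E|W)+2N\log B+o(N)\\
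&\stackrel{(c)}{\le}K\bar f(S)+2(K+1)N\log B+o(N).
\end{align*}
Here (a) and (c) use (F1) and (F2). Step (b) holds uniformly in $S\preceq\Id$, because $I(W;S^{1/2}\bv s_E+\bv z)\le I(W;\bv y_E)$. Since $2K(K+1)\le4D$,
\begin{equation}\label{sec}
\sum_\ell\MI(S;\bv t_\ell)\le K^2\bar f(S)+4DN\log B+o(N).
\end{equation}
Fano's inequality for user $\ell$, with the other inputs revealed, gives $NR_\ell\le\MI(\Id;\bv t_\ell)-\MI(\Id;\bv t_\ell|W_\ell)+o(N)$. Summing over $\ell$ and using (\ref{sec}),
\begin{equation}\label{fano1}
NR\le(D-1)\bar f(\Id)+4DN\log B+o(N).
\end{equation}
Fano's inequality for $W$ and the identity $I(W;\bv y)=\MI(\Id;\bv s)-f(\Id)$ give
\begin{equation}\label{fano2}
NR\le NC-\delta-\kappa(\Id)-\bar f(\Id)+o(N).
\end{equation}
Adding $D-1$ times (\ref{fano2}) to (\ref{fano1}), we get
\begin{equation}\label{base}
R\le d\Big(C-\frac{\delta+\kappa(\Id)}N\Big)+4\log B+o(1).
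\end{equation}

Let $\mu=\sqrt{\log P/(K^2\log K)}$. It remains to show, for large $N$, that
\begin{equation}\label{goal}
\delta+\kappa(\Id)\ge N\big(\tfrac12\log K-cK^3/\mu\big).
\end{equation}
We may assume $\mu\ge1$ and $\delta+\kappa(\Id)\le\frac N2\log K$, since otherwise (\ref{goal}) is immediate.

Define $\mathcal S=\{S:P^{-1}\Id\preceq S\preceq\Id\}$ and $L(S)=\frac12\log\det(PS)$. For $S\in\mathcal S$, (F1) and $C\ge\frac12\log(KP/B^2)$ give
\begin{equation*}
\MI(S;\bv s)\ge NC-\delta+\tfrac12\log\det S\ge L(S)-N\log B .
\end{equation*}
Combining this with (F2), (\ref{sec}) and $\bar f\le f$ yields, for large $N$,
\begin{equation}\label{spread}
f(S)\ge L(S)/K^2-cN\qquad\forall S\in\mathcal S .
\end{equation}
Thus secrecy forces the encoders' randomness to be spread over all directions of $\mathbb R^N$.

\subsection*{Choice of the noise covariance}
Write $M(S)=M(S;\bv s|W)$ and $\bar M(S)=\frac1K\sum_\ell M(S;\bv t_\ell|W_\ell)$, and let
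\begin{equation*}
\kappa'(S)=f(S)-\bar f(KS).
\end{equation*}
Lemma~\ref{proj} in the Appendix gives $\bar M(KS)\preceq M(S)$. By (F3), $\kappa'(\tau S)$ is then nondecreasing in $\tau$, and it tends to zero as $\tau\to0$. Hence, on $\mathcal S$,
\begin{equation}\label{kap}
0\le\kappa'(S)\le\kappa(S)\le\kappa(\Id)\le\tfrac N2\log K .
\end{equation}

Set $\lambda=1/(2K^2)$, and let $S_*$ minimize the continuous function
\begin{equation*}
\Phi(S)=f(S)-\lambda L(S)-\mu\big(\kappa(S)+\kappa'(S)\big)
\end{equation*}
over the compact set $\mathcal S$. The power constraint gives
\begin{equation*}
\Phi(S_*)\le\Phi(P^{-1}\Id)\le f(P^{-1}\Id)\le\tfrac N2\log(1+KB^2).
\end{equation*}
On the other hand, (\ref{spread}) and (\ref{kap}) give $\Phi(S_*)\ge\lambda L(S_*)-cN-\mu N\log K$. So $L(S_*)\le cK^2\mu N\log K$. Let $\nu$ be the number of eigenvalues of $S_*$ equal to one. Each of them contributes $\frac12\log P$ to $L(S_*)$, and no eigenvalue contributes a negative amount. Since $\log P=\mu^2K^2\log K$,
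\begin{equation}\label{nu}
\nu\le cN/\mu .
\end{equation}

Let $\Pi$ project onto the span of the other $N-\nu$ eigenvectors. If $H=\Pi H\Pi\succeq0$, then $S_*+\eta S_*^{1/2}HS_*^{1/2}\in\mathcal S$ for small $\eta>0$. The derivative of $\Phi$ in this direction is therefore nonnegative. Put $M=M(S_*)$ and
\begin{equation*}
E=2M-\bar M(S_*)-\bar M(KS_*).
\end{equation*}
By (F3), the condition on the derivatives reads
\begin{equation}\label{foc}
\Pi(M-\lambda\Id-\mu E)\Pi\succeq0 .
\end{equation}
Lemma~\ref{proj} gives $0\preceq E\preceq2\Id$, so (\ref{foc}) has two consequences. First,
\begin{equation*}
\tr E\le N/\mu+2\nu\le cN/\mu .
\end{equation*}
Second, $\Pi M\Pi\succeq\lambda\Pi$, so at least $N-\nu$ eigenvalues $m$ of $M$ satisfy $m\ge\lambda$. For each of these, $1-m\le m(1-m)/\lambda$. Lemma~\ref{proj} also states that $\tr(M-M^2)\le10\tr E$. Hence
\begin{align}
\tr\big(\Id-\bar M(KS_*)\big)&\le\tr(\Id-M)+\tr E\nonumber\\
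&\le\nu+(10/\lambda+1)\tr E\nonumber\\
&\le cK^2N/\mu .\label{full}
\end{align}
Finally,
\begin{align*}
\kappa(\Id)&\stackrel{(a)}{\ge}\kappa(S_*)-\kappa'(S_*)=\bar f(KS_*)-\bar f(S_*)\\
&\stackrel{(b)}{=}\frac12\int_1^K\tr\bar M(\tau S_*)\,\frac{d\tau}\tau\\
&\stackrel{(c)}{\ge}\frac12\int_1^K\Big(N-\frac K\tau\tr\big(\Id-\bar M(KS_*)\big)\Big)\frac{d\tau}\tau\\
&\stackrel{(d)}{\ge}\frac N2\log K-\frac{cK^3N}{\mu},
\end{align*}
where (a) is (\ref{kap}), (b) is (F3), (c) is (F4), and (d) is (\ref{full}). This proves (\ref{goal}). Substituting it in (\ref{base}), and recalling that $\delta+\kappa(\Id)\ge0$, gives the first claim of the theorem. The second follows because $K^3/\mu\le1$ when $\log P\ge K^9$, and $(1-d)\log K\le1$.\hfill$\blacksquare$

\section{Proof of Theorem 3}
All constants in this section are absolute. For $K$ below any fixed bound, the claim follows from Theorem~\ref{ach} with the $g_\ell$ independent and uniform on $[1,2]$, $B=4$ and $\epsilon=\frac12$. So we assume that $K$ is large. Put $x=P^{1/(2D)}$, so that $\log x\ge K^7/2$. We choose rational gains for which all signals fall on one lattice at the eavesdropper.

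Let $b\ge1$ be a constant fixed below. Take a prime $q\in[(bx)^{K-1},2(bx)^{K-1}]$ and an odd integer $\sigma\in[4bx,5bx]$. Then
\begin{equation}\label{sq}
\sigma<q,\qquad q\sqrt K\le\sigma^{K-1}.
\end{equation}
Set $q_1=q$, and draw $q_2,\dots,q_K$ independently and uniformly from $\{q+1,\dots,2q\}$. Let $g_\ell=q_\ell/q$ and $\theta=\sqrt P/\sigma$. User $\ell$ transmits
\begin{equation*}
X_\ell=\theta(U_\ell+V_\ell/q_\ell),
\end{equation*}
where $U_\ell$ is uniform on the $\sigma$ consecutive integers centered at zero and $V_\ell$ is uniform on $\{0,\dots,q_\ell-1\}$, all independent. Then $|X_\ell|<\sqrt P$. With $T=\sum_\ell q_\ell U_\ell$,
\begin{align*}
Y&=\theta\Big(\sum_\ell U_\ell+\sum_\ell V_\ell/q_\ell\Big)+Z,\\
Y_E&=\frac\theta q\Big(T+\sum_\ell V_\ell\Big)+Z_E .
\end{align*}

For $\ell\ge2$, a positive integer $m$ divides $q_\ell$ with probability at most $3/m$. Thus $\E\log\gcd(q_\ell,q_j)\le\sum_m9m^{-2}\log m$ for $2\le\ell<j$. Also $\E\log\gcd(q_1,q_j)=(\log q)/q$. By Markov's inequality we can fix $b$ so that, with probability at least $2/3$, $\prod_{\ell<j}\gcd(q_\ell,q_j)\le b^{K(K-1)}$. On this event the least common multiple $\Lambda$ of the $q_\ell$ satisfies
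\begin{equation*}
\Lambda\ge\frac{\prod_\ell q_\ell}{\prod_{\ell<j}\gcd(q_\ell,q_j)}\ge x^{D-1}\ge\theta .
\end{equation*}
Modulo one, $\sum_\ell V_\ell/q_\ell$ is uniform on the multiples of $1/\Lambda$. The argument for (\ref{bob}) applies with this sum in place of $F$, and now $p(1/\theta)\le3/\theta$. Hence
\begin{equation}\label{bob2}
I(V;Y)\ge\log\theta-c\ge\tfrac d2\log P-c .
\end{equation}

\subsection*{Proof of secrecy}
We bound the collision probability of $T$, averaged over $q_2,\dots,q_K$. Let $\Delta_\ell$ be the difference of two independent copies of $U_\ell$. A collision means $\sum_\ell q_\ell\Delta_\ell=0$. Collisions with $\Delta_2=\dots=\Delta_K=0$ have probability $\sigma^{-K}$.

Otherwise, let $j\ge2$ be the first index after $1$ with $\Delta_j\ne0$. A collision requires the following four events. Each probability is conditional on the variables in the preceding events.
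\begin{enumerate}
\item $\Delta_2=\dots=\Delta_{j-1}=0\ne\Delta_j$. This has probability at most $\sigma^{2-j}$.
\item $|\sum_{\ell>j}q_\ell\Delta_\ell|\le3q\sigma$. Given the $q_\ell$, the summands are independent, centered and bounded by $2q\sigma$, with variances at least $q^2\sigma^2/7$. The Berry--Esseen theorem bounds the probability by $c/\sqrt{K-j+1}$.
\item $q$ divides $\sum_{\ell\ge j}q_\ell\Delta_\ell$. This has probability $1/q$, since $q_j$ is uniform modulo the prime $q$ and $0<|\Delta_j|<q$.
\item $\Delta_1$ takes one prescribed value. This has probability at most $1/\sigma$.
\end{enumerate}
Summing over $j$, and using (\ref{sq}) and $K\le j(K-j+1)$, the average collision probability is at most $c/(q\sigma\sqrt K)$. So, with probability at least $2/3$,
\begin{equation*}
H(T)\ge\log(q\sigma\sqrt K)-c .
\end{equation*}
Fix $q_2,\dots,q_K$ for which both this bound and (\ref{bob2}) hold. The integer $T+\sum_\ell V_\ell$ has variance at most $Kq^2\sigma^2$. Therefore
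\begin{equation*}
I(V;Y_E)\le H\Big(T+\sum_\ell V_\ell\Big)-H(T)\le c .
\end{equation*}
Moreover, for each $\ell$,
\begin{align*}
I(V_\ell;Y|V_{<\ell})&\ge I(V;Y)-(K-1)\log(2q)\\
&\ge(K-1)\log x-cK^2,
\end{align*}
which exceeds $I(V;Y_E)$ for large $K$. Lemma~\ref{code}(ii) now gives $C_s\ge\frac d2\log P-c$. Since $C=\frac12\log(1+KP)$, the theorem follows.\hfill$\blacksquare$

\section{Conclusion}
For gains of comparable magnitudes and $\log P\ge K^9$, the secure sum capacity lies at least $\frac12\log K-O(1)$ below its DoF approximation, and some gains attain this bound. For independent gain ratios with bounded densities, it lies at most $\frac32\log K+O(1)$ below that approximation, at any SNR and any fixed outage probability. The exact coefficient for typical gains remains open. By Theorem~\ref{tight}, a converse with a larger coefficient would have to use more about the gains than the range of their magnitudes.

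\begin{thebibliography}{99}
\bibitem{TY} E. Tekin and A. Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 6, 2008.
\bibitem{BMK} G. Bagherikaram, A. S. Motahari, and A. K. Khandani, ``On the secure degrees-of-freedom of the multiple-access-channel,'' arXiv:1003.0729, 2010.
\bibitem{XU} J. Xie and S. Ulukus, ``Secure degrees of freedom of one-hop wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 6, 2014.
\bibitem{BS} P. Babaheidarian and S. Salimi, ``Compute-and-forward can buy secrecy cheap,'' arXiv:1504.05862, 2015.
\bibitem{NG} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 10, 2011.
\bibitem{OEN} O. Ordentlich, U. Erez, and B. Nazer, ``The approximate sum capacity of the symmetric Gaussian $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 6, 2014.
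\bibitem{BSP} P. Babaheidarian, S. Salimi, and P. Papadimitratos, ``Finite-SNR regime analysis of the Gaussian wiretap multiple-access channel,'' arXiv:1510.01258, 2015.
\bibitem{FW} R. Fritschek and G. Wunder, ``On the Gaussian multiple access wiretap channel and the Gaussian wiretap channel with a helper: Achievable schemes and upper bounds,'' arXiv:1712.04274, 2017.
\bibitem{NM} U. Niesen and M. A. Maddah-Ali, ``Interference alignment: From degrees of freedom to constant-gap capacity approximations,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 8, 2013.
\bibitem{Tao} T. Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol. 19, 2010.
\bibitem{Wang} H. Wang, ``Sharp high-entropy bounds for sums of independent discrete random variables,'' arXiv:2609.21459, 2026.
\bibitem{Hoch} M. Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy,'' \emph{Ann. of Math.}, vol. 180, 2014.
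\bibitem{VG} S. Verd\'u and D. Guo, ``A simple proof of the entropy-power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 5, 2006.
\bibitem{JB} O. Johnson and A. Barron, ``Fisher information inequalities and the central limit theorem,'' \emph{Probab. Theory Related Fields}, vol. 129, 2004.
\bibitem{CKS} C. Canonne, G. Kamath, and T. Steinke, ``The discrete Gaussian for differential privacy,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{PV} D. P. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 1, 2006.
\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.
\bibitem{KM} D. Y. Kleinbock and G. A. Margulis, ``Flows on homogeneous spaces and Diophantine approximation on manifolds,'' \emph{Ann. of Math.}, vol. 148, 1998.
\end{thebibliography}

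\section*{Appendix}
The first lemma is standard random binning, in the two forms used above.

\begin{lemma}\label{code}
Let $(V_\ell,X_\ell)$ be independent pairs with $V_\ell$ finite-valued and $\E X_\ell^2<P$. Let $Y,Y_E$ be the resulting outputs of one use of (\ref{model}).

(i) $C_s\ge I(V;Y)-\sum_\ell I(V_\ell;Y_E|V_{\ne\ell})$.

(ii) If $I(V_\ell;Y|V_{<\ell})>I(V;Y_E)$ for all $\ell$, then $C_s\ge I(V;Y)-I(V;Y_E)$.
\end{lemma}

\textit{Proof:} Put $a_\ell=I(V_\ell;Y|V_{<\ell})$. Put $b_\ell=I(V_\ell;Y_E|V_{\ne\ell})$ in case (i) and $b_\ell=I(V_\ell;Y_E|V_{<\ell})$ in case (ii). Call user $\ell$ active if $a_\ell>b_\ell$. In case (ii) all users are active.

For small $\eta>0$, an active user draws $e^{N(a_\ell-b_\ell-2\eta)}$ bins of $e^{N(b_\ell+\eta)}$ words, with letters i.i.d.\ as $V_\ell$. It selects a uniform word from the bin of its message. An inactive user draws a single word. Each user generates $\bv x_\ell$ from its word through the memoryless law of $X_\ell$ given $V_\ell$. Successive typicality decoding in the order $1,\dots,K$ has vanishing average error. The sum rate is at least $\sum_\ell(a_\ell-b_\ell)-2K\eta$.

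For secrecy we use soft covering~\cite{Cuff}: if a random i.i.d.\ codebook has rate above the mutual information of a memoryless channel, the output law induced by a uniform codeword approaches the i.i.d.\ law in expected total variation. Replace the selected words of the active users by fresh i.i.d.\ words, one at a time, in decreasing order of $\ell$. At the step for user $\ell$, let $\mathcal A$ consist of the inactive users and the users before $\ell$. Averaged over their codebooks, their words are i.i.d. Apply soft covering to the selected bin and the channel from $V_\ell$ to $(Y_E,V_{\mathcal A})$. By independence, its mutual information is $I(V_\ell;Y_E|V_{\mathcal A})\le b_\ell$. The codebooks and messages of $\mathcal A$ affect $\bv y_E$ only through their selected words. So the step changes the joint law of the codebooks, $W$ and $\bv y_E$ by $o(1)$ in total variation. After the last step, $\bv y_E$ is independent of the codebooks and $W$.

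Finally, let a user send zero whenever $\|\bv x_\ell\|^2>NP$, an event of vanishing probability. Some choice of codebooks then has vanishing error, and a law of $(W,\bv y_E)$ within $o(1)$ of a product law. Since $W$ takes $e^{O(N)}$ values, $I(W;\bv y_E)=o(N)$.\hfill$\blacksquare$

\begin{lemma}\label{small}
Let the gains be drawn as in Theorem~\ref{ach}. Fix an odd $Q\ge3$, $t\ge Q^{1-D}$ and $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, the function in (\ref{defp}) satisfies $p(t)\le(2/\epsilon)^c\,t$.
\end{lemma}

\textit{Proof:} We may assume $t\le1$. Write $n_k=k(k-1)$ for $k\ge2$ and $n_k=0$ for $k\le1$.

\emph{The case $K\le14$.} Let $n=n_K$ and $\bv u(\bv r)=(r_\ell/r_j)_{\ell\ne j}$. The components of $\bv u$ are analytic and, together with $1$, linearly independent over $\mathbb R$ on every open set. For such a map,~\cite[Proposition 2.3]{KM} gives the following. Each point has a neighborhood and constants $c_1,\alpha>0$ such that, for all $\Theta\ge1$ and $\eta\in(0,1)$, the set of $\bv r$ in the neighborhood for which
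\begin{equation*}
\Theta^{n}|a_0+\bv a\cdot\bv u(\bv r)|<\eta,\qquad\|\bv a\|_\infty<\eta\Theta
\end{equation*}
has a nonzero integer solution $(a_0,\bv a)$ has measure at most $c_1\eta^\alpha$.

Cover the compact set $\{B^{-2}\le|r_\ell|\le B^2\}$ by finitely many such neighborhoods, and take $\Theta=Q/\eta$. As $K\le14$, all constants, including the least $\alpha$, depend only on $B$. Outside an event of probability $c\eta^\alpha$, the $Q^n$ values of $F$ are $\eta^DQ^{-n}$-separated modulo one. Then $p(t)\le Q^{-n}+2t\eta^{-D}\le3t\eta^{-D}$. Choosing $c\eta^\alpha=\epsilon$ proves this case.

\emph{The case $K\ge15$.} By Markov's inequality it suffices to show $\E p(t)\le ct$. We use two estimates, valid for every $t\in(0,1]$.

First, if $\zeta,\zeta'$ are i.i.d.\ and $v$ is real, then
\begin{equation}\label{shift}
\Pr(\dz{\zeta-\zeta'+v}\le t)\le c\Pr(\dz{\zeta-\zeta'}\le t).
\end{equation}
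To see this, split the circle into $\lceil1/t\rceil$ equal arcs. The event on the left allows a bounded number of values for the difference of the two arc indices. By Cauchy--Schwarz, no value is more likely than zero.

Second, let $r$ be one of the ratios, let $\alpha,\beta,\gamma$ be real, and let $A=|\alpha|+|\beta|>0$. Put $w=2\sqrt{\max(\alpha\beta,0)}$. Then
\begin{multline}\label{one}
\Pr(\dz{\alpha r+\beta/r+\gamma}\le t)\\
\le ct+\frac{ct}{\sqrt A}\sum_\pm\big(\dz{w\pm\gamma}+t\big)^{-1/2}.
\end{multline}
Indeed, $y=\alpha r+\beta/r$ satisfies $w\le|y|\le B^2A$. Considering each sign of $\alpha\beta$ separately gives
\begin{equation*}
\Big(r\frac{dy}{dr}\Big)^2=y^2-4\alpha\beta\ge B^{-2}A(|y|-w).
\end{equation*}
Each $y$ has at most two preimages, so its density is at most $c/\sqrt{Au}$, where $u=|y|-w\in[0,B^2A]$. We may assume $t\le\frac14$. The event in (\ref{one}) confines $u$ to intervals of length $2t$ centered at the points of $\mathbb Z-(w\pm\gamma)$. For each sign, the interval nearest zero contributes at most the corresponding term in the sum. The others have centers at distance at least $\frac12$ from zero, and together contribute at most $ct$. This proves (\ref{one}).

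For a set $\mathcal J$ of users, define $p_{\mathcal J}$ as in (\ref{defp}) using only indices in $\mathcal J$. Let $\psi_k(t)=\max_{|\mathcal J|=k}\E p_{\mathcal J}(t)$, with $\psi_0=\psi_1=1$. Write $\Delta_{\ell j}=V_{\ell j}-V'_{\ell j}$, and fix $i\in\mathcal J$, where $|\mathcal J|=k\ge2$. With probability $Q^{-2(k-1)}$, all entries of $\Delta$ with an index equal to $i$ vanish, which leaves $p_{\mathcal J\setminus\{i\}}$. Otherwise, condition on these entries and choose $j$ with $(\Delta_{ij},\Delta_{ji})\ne(0,0)$. Then $F-F'=\alpha r_i+\beta/r_i+\gamma$, where
\begin{equation*}
\alpha=\sum_{\ell\in\mathcal J\setminus\{i\}}\Delta_{i\ell}/r_\ell,\qquad
\beta=\sum_{\ell\in\mathcal J\setminus\{i\}}\Delta_{\ell i}r_\ell,
\end{equation*}
and $\gamma$ collects the terms not involving $i$.

We average in the following order. We first average over $r_i$ using (\ref{one}). We next average over the entries of $\Delta$ with both indices in $\mathcal J\setminus\{i,j\}$. These do not affect $A$ or $w$, so (\ref{shift}) bounds the mean of $(\dz{w\pm\gamma}+t)^{-1/2}$ by
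\begin{equation*}
c\int_t^2\tau^{-3/2}p_{\mathcal J\setminus\{i,j\}}(\tau)\,d\tau .
\end{equation*}
This bound does not involve $r_j$. We then average $A^{-1/2}$ over $r_j$. The result is at most $c$, because $\alpha$ or $\beta$ has conditional density at most $B^5$. Averaging over the remaining variables gives
\begin{equation*}
\psi_k(t)\le Q^{-2(k-1)}\psi_{k-1}(t)+ct\int_t^2\frac{\psi_{k-2}(\tau)}{\tau^{3/2}}\,d\tau .
\end{equation*}
The term $ct$ of (\ref{one}) has been absorbed, since $\psi_{k-2}=1$ on $[1,2]$. Iterating the first term,
\begin{equation}\label{rec}
\psi_k(t)\le Q^{-n_k}+ct\sum_{l=2}^kQ^{n_l-n_k}\int_t^2\frac{\psi_{l-2}(\tau)}{\tau^{3/2}}\,d\tau .
\end{equation}
For $l\ge2$, the integers $n_l$, $n_l-n_{l-2}$ and $n_l-n_{l-4}$ are strictly increasing in $l$. Each sum over $l$ below is thus at most twice its last term. We apply (\ref{rec}) three times, starting from $\psi\le1$ and inserting each bound to obtain the next. For all $k$,
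\begin{align*}
\psi_k(t)&\le Q^{-n_k}+c\sqrt t,\\
\psi_k(t)&\le cQ^{-n_{k-2}}+ct\log(2/t)\le c\big(Q^{-n_{k-2}}+t^{3/4}\big),\\
\psi_k(t)&\le Q^{-n_k}+ct+c\sqrt t\,Q^{-n_{k-4}} .
\end{align*}
For $K\ge15$ we have $2n_{K-4}\ge n_K=D-1$. So $t\ge Q^{1-D}$ implies $\psi_K(t)\le ct$.\hfill$\blacksquare$

\begin{lemma}\label{proj}
In the notation of Section~\ref{secconv}, for every $S\succ0$, the matrix $M=M(S)$ satisfies $\bar M(S)\preceq M$, $\bar M(KS)\preceq M$, and
\begin{equation*}
\tr(M-M^2)\le10\tr\big(2M-\bar M(S)-\bar M(KS)\big).
\end{equation*}
\end{lemma}

\textit{Proof:} Replacing $\bv t_\ell$ by $S^{1/2}\bv t_\ell$, we may take $S=\Id$. Write $\bv z=\sum_\ell\bv z_\ell$ with independent $\bv z_\ell\sim\mathcal N(0,\Id/K)$. For a random vector $\bv v$, let $\|\bv v\|_2^2=\E\|\bv v\|^2$. Consider the estimation errors
\begin{align*}
\bv e&=\bv s-\E[\bv s\,|\,\bv s+\bv z,W],\\
\bv e_\ell&=\bv t_\ell-\E[\bv t_\ell\,|\,\bv t_\ell+\bv z,W_\ell],\\
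\bv e'&=\sum_\ell\big(\bv t_\ell-\E[\bv t_\ell\,|\,\bv t_\ell+\bv z_\ell,W_\ell]\big).
\end{align*}
Their covariances are $M$, $M(\Id;\bv t_\ell|W_\ell)$ and $\bar M(K\Id)$. Both $\bv e_\ell$ and $\bv e'$ are errors in estimating $\bv s$ from more information than $(\bv s+\bv z,W)$. The extra information is $(\bv t_j)_{j\ne\ell}$ for the first and $(\bv t_j+\bv z_j)_j$ for the second. By orthogonality,
\begin{align*}
\frac1K\sum_\ell\mathrm{Cov}(\bv e-\bv e_\ell)&=M-\bar M(\Id),\\
\mathrm{Cov}(\bv e-\bv e')&=M-\bar M(K\Id).
\end{align*}
This proves the two matrix inequalities. Call the traces of these two matrices $a$ and $b$.

We first show that $\bv e$ is close to $\phi=\E[\bv e|\bv z]$. Let $\mathcal H_\ell$ be the space of square-integrable functions of $(\bv t_\ell,W_\ell,\bv z)$ with zero mean given $\bv z$. These spaces are mutually orthogonal, since the pairs $(\bv t_\ell,W_\ell)$ are independent. Let $\mathsf P_\ell$ project onto $\mathcal H_\ell$. Subtracting the conditional mean given $\bv z$ does not increase the norm of $\bv e-\bv e_\ell$, and $\bv e_\ell-\E[\bv e_\ell|\bv z]\in\mathcal H_\ell$. Hence
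\begin{equation*}
\|\bv e-\bv e_\ell\|_2^2\ge\|\bv e-\phi\|_2^2-\|\mathsf P_\ell(\bv e-\phi)\|_2^2 .
\end{equation*}
Summing over $\ell$ and using Bessel's inequality gives $Ka\ge(K-1)\|\bv e-\phi\|_2^2$. So
\begin{equation}\label{p1}
\|\bv e-\phi\|_2^2\le2a,\qquad\|\bv e'-\phi\|_2^2\le4a+2b .
\end{equation}

Next we show that $\phi$ is close to a linear function of $\bv z$. The vector $\E[\bv e'|\bv z_1,\dots,\bv z_K]$ is a sum of functions of the individual $\bv z_\ell$. By (\ref{p1}), the squared distance from $\phi$ to the space of such sums is at most $4a+2b$. Since $\E\phi=0$, the projection of $\phi$ onto that space is $\sum_\ell\E[\phi|\bv z_\ell]$. Expand $\phi=\sum_{m\ge1}\phi_m(\bv z)$ by Hermite degree. Mehler's formula gives $\E[\phi_m(\bv z)|\bv z_\ell]=K^{-m/2}\phi_m(\sqrt K\bv z_\ell)$. The squared distance therefore equals $\sum_m(1-K^{1-m})\|\phi_m\|_2^2$, and
\begin{equation}\label{p2}
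\sum_{m\ge2}\|\phi_m\|_2^2\le8a+4b .
\end{equation}

It remains to identify $\phi_1=\E[\bv e\bv z^T]\bv z$. The vector $\bv z+\bv e$ is a function of $(\bv s+\bv z,W)$, so it is orthogonal to $\bv e$. Thus $\E[\bv e\bv z^T]=-M$ and $\|\phi_1\|_2^2=\tr M^2$. By (\ref{p1}) and (\ref{p2}),
\begin{align*}
\tr M=\|\bv e\|_2^2&=\|\bv e-\phi\|_2^2+\sum_{m\ge1}\|\phi_m\|_2^2\\
&\le\tr M^2+10a+4b .
\end{align*}
This proves the lemma.\hfill$\blacksquare$

\end{document}
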